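# Nearly Gaussian Outputs Force Nearly Linear Polynomial Mixtures: The Optimal Exponent for Three or More Gaussian Sources

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A polynomial mapping of $\mathbb R^N$ that preserves the standard Gaussian law is known to be orthogonal. This paper determines how stable that fact is. If a mapping $\mathbb R^N\to\mathbb R^N$ of degree at most $d\ge2$, invertible or not, preserves this law up to a small error $\varepsilon$, then it lies within $C_{N,d}\,\varepsilon^{1/(2d-2)}$ of an orthogonal mapping. The exponent is optimal for every $N\ge3$ and is attained by mixtures built from Butterworth filters. Near the orthogonal mappings, the output moments of order at most $2d$ determine the total variation error up to constant factors. For injective mappings in fixed dimension $N\ge3$, the total variation accuracy needed to guarantee a prescribed small nonlinearity is $\exp(-\Theta(d\log d))$. We also derive an error bound for blind linearization from independent samples.

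***Index Terms*—** Gaussian Signals, Polynomial Mappings, Stability, Blind Source Separation, Neg-entropy

## 1. INTRODUCTION

A natural way to remove an unknown nonlinearity from Gaussian signals is to adjust a compensator until its outputs are Gaussian again. Ehsandoust, Rivet, Babaie-Zadeh and Jutten [1] justified this for polynomial systems. They proved that an invertible polynomial mapping of $\mathbb R^N$ which sends a nondegenerate Gaussian vector to a Gaussian vector is affine.

Exact Gaussianity is never reached in practice, and [1] asks what survives when the model is only approximate. We give an inequality between the non-Gaussianity of the output and the nonlinearity of the system, with the best possible exponent when $N\ge3$.

The exact problem is classical. Analytic transformations that preserve normality were studied in [2, 3], and Eidlin [4] showed that algebraic ones preserve the level sets of the density. Invertibility is unnecessary for polynomials, as the known tail estimates show [5, Ch. 6]. We claim no novelty for the exact case.

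The closest quantitative result we know is due to Assaad [6]. It recovers a scalar polynomial from its moments at correlated Gaussian inputs, with Hölder stability obtained from an effective Łojasiewicz inequality. The reciprocal of that exponent is at least exponential in the number of coefficients. A Łojasiewicz argument would give some exponent for sufficiently many moments in our problem too, but would identify neither the right exponent nor the right order of moments. Other robust results concern smoothed polynomial generators [7] or nearly isometric mixtures [8]. To our knowledge, the exponent $1/(2d-2)$, the moment order $2d$ and the threshold in the degree are new.

*Application to Nonlinear Blind Source Separation (BSS):* Suppose that $x=f(s)$ is observed and a compensator produces $y=g(x)$, with $f$ and $g$ polynomial. Linear BSS methods become applicable when $g\circ f$ is nearly linear. This cannot be checked directly because $f$ is unknown. Our inequality bounds the remaining nonlinearity by a quantity that depends only on the joint law of $y$.

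Section 2 states the theorems and proves the upper bounds. Section 3 treats finite samples, Section 4 gives the examples that establish optimality, and Section 5 discusses what remains open.

## 2. THEORETICAL BASIS

Affine changes of variables preserve degrees, so we take $s\sim\mathcal N(0,I_N)$, with density $\varphi$. Write $\|h\|=(\mathbb E|h(s)|^2)^{1/2}$. Unless stated otherwise, the positive constants $c,C$ and those implicit in $O(\cdot)$ depend only on $N$ and $d$. The notation $X\asymp Y$ means $cY\le X\le CY$. We freely use the equivalence of norms on polynomials of bounded degree.

**Definition.** Let $\mathcal P_d$ be the space of polynomial mappings $\mathbb R^N\to\mathbb R^N$ of degree at most $d$, and let $p_k$ be the homogeneous part of $p$ of degree $k$. For $h:\mathbb R^N\to\mathbb R^N$ with output $y=h(s)$, the *nonlinearity* is
$$D(h)=\min_{U\in O(N)}\|h-U\|.$$
The *non-Gaussianity* is measured by
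$$\Delta(h)=\Big(\int\big|\mathbb Ee^{i\omega\cdot y}-e^{-|\omega|^2/2}\big|^2\varphi(\omega)\,d\omega\Big)^{1/2},$$
$$V(h)=\sup_{|f|\le1}|\mathbb Ef(y)-\mathbb Ef(s)|,\qquad M_r(h)=\max_{|\alpha|\le r}|\mathbb Ey^\alpha-\mathbb Es^\alpha|,$$
or by the Kullback–Leibler divergence $K(h)$ of the law of $y$ from that of $s$.

The distance $\Delta$ comes from the normality test of [9], and $V$ is twice the total variation distance. When $y$ is white (zero mean and identity covariance), $K$ is its joint neg-entropy. Pinsker's inequality and $|e^{ia}-e^{ib}|\le|a-b|$ give
$$\Delta\le V\le\sqrt{2K},\qquad |\Delta(h)-\Delta(\tilde h)|\le\|h-\tilde h\|.\tag{1}$$

**Theorem 1.** *Let $N\ge1$ and $d\ge2$. There are $\varepsilon_0\in(0,1]$ and $C$, depending only on $N$ and $d$, such that every $p\in\mathcal P_d$ with $\Delta(p)\le\varepsilon_0$ satisfies*
$$D(p)\le C\Delta(p)^{\frac1{2d-2}},\qquad \|p_k\|\le C\Delta(p)^{\frac{k-1}{2d-2}}\quad(2\le k\le d).\tag{2}$$
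*The hypothesis $\Delta(p)\le\varepsilon_0$ can be replaced by a bound on $\|p\|$, on which $C$ then depends. In particular, (2) holds whenever the output is white.*

*If $N\ge3$, none of the exponents in (2) can be increased, even for invertible $p$ with white output and with $\sqrt K$ in place of $\Delta$.*

The case $\Delta=0$ contains the theorem of [1]. In general, a white output of neg-entropy $K$ comes from a system within $CK^{1/(4d-4)}$ of an orthogonal one. The next result says which statistics detect the nonlinearity.

**Theorem 2.** *Let $N\ge1$ and $d\ge2$. There is $\theta_0=\theta_0(N,d)>0$ such that every $p\in\mathcal P_d$ with $D(p)\le\theta_0$ satisfies*
$$\Delta(p)\asymp V(p)\asymp M_{2d}(p),$$
*and satisfies (2) with $M_{2d}$ in place of $\Delta$. If $N\ge3$, both assertions fail for $M_{2d-1}$.*

This resembles the optimal fourth moment theorem [10], which concerns a scalar variable in a single Wiener chaos. The optimality claims are proved in Section 4. The upper bounds need two lemmas, the first of which is the classical exact result combined with compactness.

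**Lemma 1.** *If $p^{(n)}\in\mathcal P_d$ and $\Delta(p^{(n)})\to0$, then $D(p^{(n)})\to0$.*

*Proof.* Suppose the sequence is unbounded. Along a subsequence, $\|p^{(n)}\|\to\infty$ and $p^{(n)}/\|p^{(n)}\|$ tends to a nonzero polynomial mapping. Then $|p^{(n)}|\to\infty$ almost everywhere, so $\mathbb Ee^{-|p^{(n)}(s)|^2/2}\to0$. But this expectation is the integral of the characteristic function against $\varphi$, so it is within $\Delta(p^{(n)})$ of $2^{-N/2}$. Hence the sequence is bounded.

By (1), every limit point $p$ has $p(s)\sim\mathcal N(0,I)$. If $p$ had degree $k\ge2$, then $|p(x)|$ would exceed a positive multiple of $|x|^k$ for large $x$ in some open cone. This would give $\mathbb Ee^{|p(s)|^2/4}=\infty$, which is false. Thus $p$ is affine, and its mean and covariance show that it is orthogonal. ∎

Define the *scale of the nonlinearity* by
$$\lambda=\max_{2\le k\le d}\|p_k\|^{1/(k-1)}.$$
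Part (a) below uses the change of variables familiar from Edgeworth expansions [11]. Part (b) is the main point, and can be read as a quantitative form of the preservation of level sets in [4].

**Lemma 2.** *Let $p\in\mathcal P_d$ and $y=p(s)$, and suppose that $\theta=\|p-\mathrm{id}\|$ is small enough in terms of $N$ and $d$. There is a real polynomial $q$ of degree at most $2d$, with $\|q\|\le C(\theta+\lambda)$, such that:*

*(a) uniformly over complex measurable $f$ with $|f(x)|\le(1+|x|)^{2d}$,*
$$\mathbb Ef(y)-\mathbb Ef(s)=-\mathbb E[f(s)q(s)]+O\big(\|q\|^2+\lambda^{2d-1}\big);$$

*(b) $\lambda^{2d-2}\le C\|q\|$.*

*Proof.* Note that $\lambda\le C\theta^{1/(d-1)}$ is small. Assume first that $\lambda>0$, and put $P(x)=\lambda p(x/\lambda)$. Then
$$|P(0)|\le C\lambda\theta,\qquad\|P_1-\mathrm{id}\|\le C\theta,\qquad\max_{k\ge2}\|P_k\|=1.\tag{3}$$

Let $B_r$ be the open ball of radius $r$ about $0$. There is $a_0=a_0(N,d)\le1$ such that, for small $\theta$, the Jacobian matrix satisfies $|\nabla P-I|_{\rm op}\le1/2$ on $B_{4a_0}$. By the contraction principle, $P$ is injective on this ball and its image contains $B_{a_0}$. Let $G:B_{a_0}\to B_{4a_0}$ be the inverse. Its derivatives up to order $2d+2$ are bounded by $C$, and
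$$\det\nabla G\asymp1,\qquad |G(0)|\le C\lambda\theta,\qquad\nabla G(0)=I+O(\theta).$$

Set
$$\Psi(\xi)=\tfrac12\big(|G(\xi)|^2-|\xi|^2\big),\qquad L(\xi)=-\log\det\nabla G(\xi),$$
and let $\Psi_k,L_k$ be their homogeneous Taylor terms at $0$. The bounds on $G$ give
$$\Psi_0=O(\lambda^2\theta^2),\quad\|\Psi_1\|=O(\lambda\theta),\quad\|\Psi_2\|=O(\theta),\quad L_0=O(\theta).\tag{4}$$
Define a function $w$ and its Taylor polynomial $q$ by
$$w(x)=\lambda^{-2}\Psi(\lambda x)+L(\lambda x),\qquad q=\sum_{k=0}^{2d}\big(\lambda^{k-2}\Psi_k+\lambda^kL_k\big).\tag{5}$$
Then $\|q\|\le C(\theta+\lambda)$. For $a\le a_0$ and $|x|<a/\lambda$, Taylor's theorem and (4) give
$$|w-q|\le C\lambda^{2d-1}|x|^{2d+1},\qquad\max(|w|,|q|)\le C(\theta+\lambda+a)(1+|x|^2).$$
Fix a small $a=a(N,d)$ and take $\theta$ small, so that the last bound is at most $(1+|x|^2)/8$. On $B_{a/\lambda}$ we obtain
$$|e^{-w}-1+q|\le\big(C\lambda^{2d-1}|x|^{2d+1}+q^2\big)e^{(1+|x|^2)/8}.\tag{6}$$

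*Part (a).* On the event $E=\{\lambda s\in G(B_a)\}$ we have $s=G(\lambda y)/\lambda$. A change of variables therefore yields
$$\mathbb E[f(y)1_E]=\int_{B_{a/\lambda}}fe^{-w}\varphi.$$
For small $\theta$ we have $P(B_{a/2})\subset B_a$, so $E$ contains $\{|s|<a/(2\lambda)\}$. The probability of its complement thus decays faster than every power of $\lambda$. Since $\mathbb E|f(y)|^2\le C$, the Cauchy–Schwarz inequality gives $\mathbb E[f(y)1_{E^c}]=O(\lambda^{2d-1})$.

The integral of $f(1-q)\varphi$ outside $B_{a/\lambda}$ is also $O(\lambda^{2d-1})$. Integrating (6) against $|f|\varphi$, with $|q(x)|\le C\|q\|(1+|x|)^{2d}$, proves (a).

*Part (b).* Consider the polynomial $F(x)=\frac12(|x|^2-|P(x)|^2)$, of degree at most $2d$. By (3), $P$ belongs to the compact set
$$\big\{|P(0)|\le1,\ \|P_1-\mathrm{id}\|\le1,\ \max_{k\ge2}\|P_k\|=1\big\}.$$
On this set $F$ is never the zero polynomial: if $k=\deg P\ge2$, its leading form is $-\frac12|P_k|^2$. Hence $\|F\|\ge c$.

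Near $x_0=G(0)$ we have $F=\Psi\circ P$, and $P(x_0)=0$. By the chain rule, the derivatives of $F$ at $x_0$ of orders $0,\dots,2d$ are bounded by $C\max_{k\le2d}\|\Psi_k\|$. These derivatives determine $F$, and $|x_0|\le1$, so $\|F\|$ obeys the same bound.

Use (4) for $k\le2$. For $3\le k\le2d$, use $\Psi_k=\lambda^{2-k}q_k-\lambda^2L_k$, which follows from (5). The result is
$$c\le\|F\|\le C\big(\theta+\lambda^2+\lambda^{2-2d}\|q\|\big).$$
For small $\theta$ the first two terms are absorbed, which proves (b).

If $\lambda=0$, then (b) is trivial. Run the construction and the proof of (a) with an arbitrary small positive number in place of $\lambda$. They use only $\max_{k\ge2}\|P_k\|\le1$. The polynomial $q$ does not depend on this number, which we then let tend to zero. ∎

*Proof of the upper bounds in Theorems 1 and 2.* Let $D(p)=\|p-U\|\le\theta_0$. Replacing $p$ by $p\circ U^T$ changes neither the output law nor the norms $\|p_k\|$, so we may assume $U=I$.

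For $X\in\{\Delta,V,M_{2d}\}$, Lemma 2(a) gives
$$X(p)=|q|_X+O\big(\|q\|^2+\lambda^{2d-1}\big),$$
where $|q|_X$ is, respectively,
$$\Big(\int|\mathbb E[e^{i\omega\cdot s}q(s)]|^2\varphi(\omega)\,d\omega\Big)^{1/2},\qquad\mathbb E|q(s)|,\qquad\max_{|\alpha|\le2d}|\mathbb E[s^\alpha q(s)]|.$$
Each is a norm on polynomials of degree at most $2d$. For the first, this follows from the injectivity of the Fourier transform. If the third vanishes, then $\mathbb Eq(s)^2=0$.

By Lemma 2(b), the error term is $O((\theta+\lambda)\|q\|)$. For small $\theta_0$ we conclude that
$$\Delta(p)\asymp V(p)\asymp M_{2d}(p)\asymp\|q\|\ge c\lambda^{2d-2}.\tag{7}$$
Since $\|p_k\|\le\lambda^{k-1}$, the bounds on $p_k$ in (2) follow.

Write $p_0+p_1=b+Ax$. As $\|p-p_0-p_1\|\le C\lambda$, the first two moments give $|b|+|AA^T-I|\le C(\lambda+M_2(p))$. Each singular value $\sigma$ of $A$ satisfies $|\sigma-1|\le|\sigma^2-1|$. The polar decomposition and (7) therefore give
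$$D(p)\le C(\lambda+\Delta(p)).\tag{8}$$
Together, (7) and (8) prove (2) when $D(p)\le\theta_0$.

By Lemma 1, $\Delta(p)\le\varepsilon_0$ implies $D(p)\le\theta_0$ for a suitable $\varepsilon_0$. If $\Delta(p)>\varepsilon_0$ and $\|p\|$ is bounded, (2) holds after enlarging $C$. ∎

**Corollary 1.** *Let $d\ge2$, and let $h$ be a measurable mapping with $\|h-p\|\le\beta$ for some $p\in\mathcal P_d$. If $\Delta(h)+\beta\le\varepsilon_0$, then*
$$D(h)\le C(\Delta(h)+\beta)^{1/(2d-2)}.$$
*For $N\ge3$ the exponent is optimal, even when $h(s)$ is exactly standard Gaussian.*

*Proof.* By (1), $\Delta(p)\le\Delta(h)+\beta$. Apply Theorem 1 and $D(h)\le D(p)+\beta$. Optimality is shown in Section 4. ∎

This addresses the question in [1] about approximately polynomial mixtures. So far the constants depend on the degree in an unspecified way. For injective mappings, as considered in [1], a different argument makes the role of the degree explicit, at the price of a smaller exponent.

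**Theorem 3.** *For each $N$ there are $c_N,C_N>0$ such that, for every $d\ge2$ and every injective $p\in\mathcal P_d$,*
$$\eta:=\sqrt d\;V(p)^{\frac1{(N+2)d}}\le c_N\quad\Longrightarrow\quad D(p)\le C_N\,\eta.\tag{9}$$
*For fixed $N\ge3$ and fixed sufficiently small $\delta>0$, as $d\to\infty$,*
$$\inf\{V(p):p\in\mathcal P_d\text{ injective},\ D(p)\ge\delta\}=\exp(-\Theta(d\log d)).\tag{10}$$

*Proof.* In this proof, constants depend only on $N$. Put $\varepsilon=V(p)$, $r=\sqrt d$ and $n=(N+2)d$. The case $\varepsilon=0$ is covered by Theorem 1. Since $\varepsilon=(\eta/r)^n$, a small $c_N$ ensures $\varepsilon\le e^{-C'd}$ for any prescribed $C'=C'(N)$.

We use three classical facts [12, 13].

- If $f$ has degree at most $k$ and $|f|\le1$ on $[-1,1]$, then $|f'(t)|\le k/\sqrt{1-t^2}$ on $(-1,1)$ (Bernstein's inequality).
- Under the same hypothesis, $|f(z)|\le(3|z|)^k$ for complex $|z|\ge1$ (the growth inequality).
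- If a real polynomial on $\mathbb R^N$ of degree at most $k$ has maximum modulus $S$ on $\overline B_r$, then $|\nabla f|\le k^2S/r$ there (Kellogg's inequality).

For $k\le n$, the last fact provides an axis-parallel cube in $\overline B_r$, of side at least $c/d^2$, on which $|f|\ge S/2$. Call it a *peak cube* of $f$. Its Gaussian probability is at least $e^{-Cd}$.

*Step 1: a rough bound.* Let $S$ be the maximum modulus on $\overline B_r$ of the $i$th component of $p$. A peak cube gives
$$e^{-Cd}\le\mathbb P(|y_i|\ge S/2)\le2e^{-S^2/8}+\varepsilon,$$
so $S^2\le Cd$. Thus $u(x)=\frac12(|p(x)|^2-|x|^2)$ satisfies $|u|\le Cd$ on $\overline B_r$.

*Step 2: an approximate differential equation.* Let $J=\det\nabla p$. The Jacobian of a smooth injective mapping of $\mathbb R^N$ is not identically zero (rank theorem) and does not change sign (Brouwer degree). After a reflection, $J>0$ almost everywhere. The change of variables formula shows that $F=Je^{-u}-1$ satisfies
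$$\int|F|\varphi=\int|J\,(\varphi\circ p)-\varphi|\le\varepsilon.\tag{11}$$
We have $\nabla F=e^{-u}Q$, where $Q=\nabla J-J\nabla u$ is polynomial of degree at most $n-1$.

Let $S$ now be the maximum modulus of the $i$th component of $Q$ on $\overline B_r$. If $S>0$, then on a peak cube $\partial_iF$ has constant sign and modulus at least $e^{-Cd}S$. A function with derivative at least $\mu$ on an interval of length $\ell$ has $L^1$ norm at least $\mu\ell^2/4$ there. Hence (11) gives $\varepsilon\ge e^{-Cd}S$, and so
$$|Q|+|\nabla F|\le e^{Cd}\varepsilon\quad\text{on }\overline B_r.\tag{12}$$
Combining (11) on the unit ball with (12) gives $|F(0)|\le e^{Cd}\varepsilon\le1/2$. Since $u(0)\ge0$, it follows that $J(0)\ge1/2$.

*Step 3: the Jacobian has no nearby complex zeros.* Let
$$R=c_1r\varepsilon^{-1/n}=c_1d/\eta,\qquad\tau=d/R=\eta/c_1.$$
The constant $c_1=c_1(N)$ is chosen below, and $c_N$ is then reduced so that $\tau$ is small. In particular $R\ge8d$.

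Fix a real unit vector $\nu$ and put $j(t)=J(t\nu)$ and $v(t)=u(t\nu)$. Then $j'-jv'=\nu\cdot Q(t\nu)$. By (12), the growth inequality and the maximum principle,
$$|j'-jv'|\le e^{Cd}\varepsilon(3R/r)^{n-1}\qquad(t\in\mathbb C,\ |t|\le R).$$

Let $t_l$ be the zeros of $j$, counted with multiplicity. There are at most $n$, and none is $0$. The polynomial $g(t)=\prod_l(1-t/|t_l|)$ has $g(0)=1$. The growth inequality for the interval $[R/2,R]$ therefore gives a point $\rho$ of that interval with $|g(\rho)|\ge9^{-n}$. On the circle $|t|=\rho$ we then have $|j(t)|\ge j(0)|g(\rho)|\ge9^{-n}/2$, and consequently
$$\rho\,|j'/j-v'|\le re^{Cd}(27c_1)^n\le\tfrac12$$
if $c_1$ is small enough.

The number of zeros of $j$ inside this circle is $\frac1{2\pi i}\oint(j'/j-v')\,dt$. It has modulus at most $1/2$, so it is zero. The maximum principle now gives $|j'/j-v'|\le1/R$ in the disc. Moreover,
$$|j'/j|=\Big|\sum_l(t-t_l)^{-1}\Big|\le4n/R\qquad(|t|\le R/4).$$
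Thus $|v'|\le C\tau$ for $|t|\le R/4$. With $b=p(0)$, integration yields
$$\big||p(x)|^2-|x|^2-|b|^2\big|\le C\tau|x|\qquad(x\in\mathbb R^N,\ |x|\le R/4).\tag{13}$$

*Step 4: approximate linearity.* By (13), $|p|^2\ge|b|^2-C$ on the unit ball. Hence
$$\mathbb P(|s|^2\ge|b|^2-C)\ge\mathbb P(|s|\le1)-\varepsilon\ge c,$$
which gives $|b|\le C$. By (13) again, the vector polynomial $h(t)=(p(t\nu)-b)/t$ is bounded by $C$ for real $1\le|t|\le R/4$.

Let $S$ be its maximum modulus on $[-R/4,R/4]$. Bernstein's inequality gives $|h'|\le C\tau S$ on $[-R/8,R/8]$, an interval containing $[-1,1]$. Therefore $S\le C+C\tau S$, and so $S\le C$.

The polynomial $(h(t)-h(0))/t$ is thus bounded by $C\tau$ on $[-R/8,R/8]$. Outside that interval, the growth inequality bounds it by $C\tau(24|t|/R)^d\le C\tau e^{24\tau|t|}$. As $\nu$ was arbitrary,
$$|p(x)-p_0-p_1(x)|\le C\tau|x|^2e^{24\tau|x|}\qquad(x\in\mathbb R^N).$$
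Hence $\|p-p_0-p_1\|\le C\eta$, and (1) gives $\Delta(p_0+p_1)\le\varepsilon+C\eta\le C\eta$. Apply Lemma 1 and (8) to this affine mapping, viewed in $\mathcal P_2$ with $\lambda=0$. We obtain $D(p_0+p_1)\le C\eta$, which proves (9).

By (9), the infimum in (10) is at least $(c\delta/\sqrt d)^{(N+2)d}$. Section 4 shows that it is at most $(8\delta^2/(d-1))^{d-1}$. ∎

## 3. PROPOSED ALGORITHM

Let $x(t)=f(s(t))$ for $1\le t\le T$, where the $s(t)$ are independent standard Gaussian vectors and $f$ is polynomial. As in [1], take compensators $g_\Theta(x)=\Theta k(x)\in\mathbb R^N$, where $k(x)$ lists the monomials up to a fixed degree. Let $\Theta$ range over a compact set, and let $d\ge2$ bound the degrees of the mappings $g_\Theta\circ f$.

Theorem 1 concerns the joint law of the outputs. We therefore replace the marginal neg-entropies of [1] by $\widehat\Delta$, the value of $\Delta$ for the empirical law of $y(t)=g_\Theta(x(t))$. It has the closed form [9]
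$$\widehat\Delta^2=\frac1{T^2}\sum_{t,t'}e^{-|y(t)-y(t')|^2/2}-\frac{2^{1-N/2}}T\sum_te^{-|y(t)|^2/4}+3^{-N/2}.$$
The algorithm returns a measurably chosen global minimizer $\hat g$. We make no claim about the cost of this nonconvex minimization.

**Corollary 2.** *Let $\Delta_*=\min_\Theta\Delta(g_\Theta\circ f)$. With $C$ depending on $f$ and the model, but not on $T$,*
$$\mathbb E\,D(\hat g\circ f)\le C\big(\Delta_*+T^{-1/2}\big)^{1/(2d-2)}.$$

*Proof.* Let $Z(\Theta,\omega)$ be the empirical characteristic function of the output minus its expectation. Each $\Theta$-derivative of $Z$ of fixed order $j\ge0$ is an average of independent centered variables, with second moment at most $C(1+|\omega|)^{2j}/T$. Sobolev's inequality on a ball containing the parameter set gives
$$\mathbb E\sup_\Theta|Z|^2\le C(1+|\omega|)^C/T.$$
Integrating against $\varphi(\omega)$ shows that $\xi=\sup_\Theta|\widehat\Delta-\Delta|$ satisfies $\mathbb E\xi^2\le C/T$. Now $\Delta(\hat g\circ f)\le\Delta_*+2\xi$. Theorem 1 for bounded families and Jensen's inequality finish the proof. ∎

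The same statistic tests linearity with the optimal order of samples.

**Corollary 3.** *Fix $N\ge3$ and $d\ge2$. From independent outputs of an unknown $p\in\mathcal P_d$, one must distinguish $D(p)=0$ from $D(p)\ge\delta$, with both error probabilities at most $1/4$. As $\delta\to0$, the least sufficient number of samples is $T\asymp\delta^{-(4d-4)}$.*

*Proof.* The empirical characteristic function has variance at most $1/T$, so $\mathbb E(\widehat\Delta-\Delta)^2\le1/T$. Under the alternative, Theorem 1 gives $\Delta\ge c\delta^{2d-2}$, which is at least $4/\sqrt T$ when $T\ge C\delta^{-(4d-4)}$. By Chebyshev's inequality, comparing $\widehat\Delta$ with $2/\sqrt T$ then succeeds.

Conversely, (15) and (16) below provide $p$ with $D(p)\ge\delta$ and $K(p)\le C\delta^{4d-4}$. A successful test requires total variation distance at least $1/2$ between the two laws of the $T$ samples. Pinsker's inequality then forces $TK(p)\ge1/2$. ∎

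## 4. EXTREMAL EXAMPLES

Let $N\ge3$ and $m=d-1$. Rotating two Gaussian sources through an angle that depends on a third preserves the joint law. Such variable rotations are a standard obstruction in nonlinear BSS [14]. We imitate one with the Butterworth polynomial [15]
$$H(z)=\prod_{j=1}^m\big(1+ze^{i\pi(2j-1-m)/(2m)}\big)=\sum_{k=0}^mh_kz^k,$$
which satisfies $|H(it)|^2=1+t^{2m}$ for real $t$. Pairing conjugate factors shows that every $h_k$ is positive. Also $h_k\le m^k/k!$ and $h_1=1/\sin(\pi/2m)\ge2m/\pi$.

For $\kappa>0$, define $p\in\mathcal P_d$ by
$$y_1+iy_2=H(i\kappa s_3)(s_1+is_2),\qquad y_j=s_j\quad(j\ge3).\tag{14}$$
The multiplier never vanishes, so $p$ has a smooth inverse.

**Optimality in Theorem 1.** Given $s_3,\dots,s_N$, the pair $(y_1,y_2)$ has law $\mathcal N(0,\sigma^2I_2)$, with $\sigma^2=1+(\kappa s_3)^{2m}$. Since $\mathbb Es_3^{4m}=(4m-1)!!\le(2m)^{2m}$,
$$K(p)=\mathbb E[\sigma^2-1-\log\sigma^2]\le\tfrac12(2m\kappa^2)^{2m}.\tag{15}$$
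On the other hand, (14) shows directly that
$$\|p_k\|\asymp\kappa^{k-1}\quad(2\le k\le d),\qquad D(p)\ge c\|p_2\|\ge c\kappa.\tag{16}$$
As $\sqrt K\le C\kappa^{2d-2}$, letting $\kappa\to0$ shows that no exponent in (2) can be increased.

Dividing $y_1,y_2$ by $(\mathbb E\sigma^2)^{1/2}$ makes the output white and preserves (16) for small $\kappa$. It changes $K$ to $\log\mathbb E\sigma^2-\mathbb E\log\sigma^2$, which is no larger.

**Optimality in Corollary 1.** Replace $H$ by $H/|H|$ in (14). The resulting mapping $h$ preserves the Gaussian law exactly. For small $\kappa$ it satisfies $\|h-p\|\le C\kappa^{2d-2}$, and hence $D(h)\ge c\kappa$.

**Optimality in Theorem 2.** Let $\mathrm{He}_{2m}$ be the monic Hermite polynomial of degree $2m$. As $\kappa\to0$, the real monic polynomial $1+\kappa^{2m}\mathrm{He}_{2m}(t/\kappa)$ tends to $1+t^{2m}$, whose zeros are simple and nonreal. For small $\kappa$, collect its zeros in the upper half-plane to write it as $|A_\kappa(t)|^2$ on the real line. Here $A_\kappa$ has degree $m$ and leading coefficient $i^m$, and $A_\kappa(t)\to H(it)$ coefficientwise.

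Use $A_\kappa(\kappa s_3)$ as the multiplier in (14). Then $p\to\mathrm{id}$, (16) still holds, and $\sigma^2=1+\kappa^{2m}\mathrm{He}_{2m}(s_3)$.

A moment $\mathbb Ey^\alpha$ can differ from $\mathbb Es^\alpha$ only if $\alpha_1,\alpha_2$ are even and $l=(\alpha_1+\alpha_2)/2\ge1$. The difference is then a fixed multiple of
$$\mathbb E[(\sigma^{2l}-1)s_3^{\alpha_3}]=l\kappa^{2m}\,\mathbb E[\mathrm{He}_{2m}(s_3)s_3^{\alpha_3}]+O(\kappa^{4m}).$$
If $|\alpha|\le2d-1$, then $\alpha_3\le2m-1$, and the first term vanishes by orthogonality. Thus $M_{2d-1}(p)=O(\kappa^{4d-4})$. By (16), the bounds (2) fail for $M_{2d-1}$. The equivalence with $\Delta$ fails too, since Theorem 1 gives $\Delta(p)\ge c\kappa^{2d-2}$.

**The upper bound in (10).** Take $\kappa=a/m$ in (14). The function $s_1s_3$ has norm one and is orthogonal to all affine functions. Therefore
$$D(p)\ge|\mathbb E[(y_1+iy_2)s_1s_3]|=|\mathbb E[s_3H(i\kappa s_3)]|\ge\frac{2a}\pi-\frac{a^2}2\,\mathbb E\big[|s_3|^3e^{a|s_3|}\big].$$
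This is at least $a/2$ when $a$ is below an absolute constant. By (1) and (15), $V(p)\le(2a^2/m)^m$. Choosing $a=2\delta$ completes the proof of Theorem 3.

## 5. DISCUSSION AND FUTURE WORKS

For $N\ge3$ and $d\ge2$, the stability exponent of the theorem of [1] is exactly $1/(2d-2)$. For $N=1$ the bound on $D$ improves to $D\le C\Delta$ for small $\Delta$. Indeed, the derivative of $p\mapsto(\mathbb Ep(s)^k)_{1\le k\le d+1}$ at the identity is $v\mapsto(k\,\mathbb E[s^{k-1}v(s)])_k$, which is injective on $\mathcal P_d$. The claim follows from Lemma 1 and Theorem 2.

For $N=2$ we only locate the best exponent for $D$ between $1/(2d-2)$ and $1/d$. To see the second bound, let $\Phi_t$ be the flow of $v(x)=(x_1x_2,\,1-x_1^2)$. Since $\operatorname{div}v=x\cdot v=x_2$, this flow preserves the Gaussian law and satisfies $|\Phi_t(x)|\le|x|+|t|$. Its $k$th time derivative is a polynomial of degree at most $k+1$ in $\Phi_t(x)$. Its Taylor polynomial of order $d-1$ in $t$ therefore belongs to $\mathcal P_d$ and has $\Delta\le Ct^d$ and $D\ge ct$ for small $t>0$.

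Although the exponent in Theorem 1 does not involve $N$, its constants must do so when $d\ge3$. Split the sources as $(z_0,z,t)\in\mathbb R\times\mathbb R^n\times\mathbb R^n$, put $\nu=t/\sqrt n$, and consider the cubic mapping
$$(z_0,z,t)\mapsto\big(\nu\cdot z,\ z+(z_0-\nu\cdot z)\nu,\ t\big).$$
Replacing $\nu$ by $t/|t|$ changes it by $O(n^{-1/2})$ in norm, with an absolute constant, and makes it preserve the Gaussian law. Thus $\Delta\to0$. Yet $D\ge1$, because the first output has norm one and is orthogonal to all affine functions.

Three questions remain: the exact exponent for two sources when $d\ge3$, the growth of the constants with $N$, and whether (9) holds with the exponent $1/(2d-2)$.
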